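\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Two-dimensional Newton's Problem\\ of Minimal Resistance for Short Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dimension two, Newton's problem of minimal resistance among monotone profiles of height $H$ and radius $r$ is solved by a triangle when $H\ge r$, and by infinitely many staircases when $H<r$. The steps can be arbitrarily fine, so that to a wave some minimizers are diffraction gratings. We ask whether Newton's minimum is still the answer when the particles are replaced by a plane wave of small wavelength. It is not. For all large wavenumbers outside a set of vanishing density we prove that: (i) with the Neumann condition, the least resistance of a monotone profile is arbitrarily small, whatever $r$ and $H$ are; (ii) with the same condition, a $C^1$-small ripple removes more than half of the resistance of the triangle; (iii) with the Dirichlet condition, the least resistance stays below Newton's minimum by a fixed amount. The construction also shows that a $C^1$-small ripple makes any smooth convex sound-hard body almost invisible from one direction.
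\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 49Q10 (35P25, 35J05, 78A45).

\section{Introduction}

Newton's aerodynamical problem asks for the body of given height and radius that receives the least momentum from a parallel stream of elastic particles. It has been extended to non-symmetric bodies \cite{BK}, to non-convex bodies with one collision \cite{AkP,CL}, to multiple collisions \cite{AP}, and to media with temperature \cite{PT}. The two-dimensional problem was solved by Silva and Torres \cite{ST}, who found two features absent from dimension three. The triangle is a weak local minimizer as soon as $H>r/\sqrt3$. For $H<r$, the minimum among monotone profiles is attained by every staircase with slopes $0$ and $1$.

Newton's functional also describes the pressure of sound, of light, or of a quantum beam, in the approximation of geometrical optics. However small the wavelength is, some of the minimizing staircases have steps of that size, and the approximation cannot be trusted for them. This suggests our question. \emph{Does the least wave resistance of a monotone profile tend to Newton's minimum as the wavelength tends to zero, and does the triangle remain a local minimizer?}

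The wave resistance, or transport cross section, was studied for fixed convex bodies at high frequency in \cite{ACL,ADL}. Lakshtanov \cite{L} proposed to minimize it, and showed that at fixed frequency its infimum is positive among obstacles with given total cross section and bounded surface area. Lakshtanov, Sleeman and Vainberg \cite{LSV} proved that a body of Aleksenko and Plakhov \cite{AP} is almost invisible along a sequence of wavenumbers. That body is pierced by a channel, and has zero resistance already for particles. Nothing similar is available for a monotone profile, on which each further collision can only decrease the forward velocity of a particle. Any gain over Newton's minimum must come from diffraction.

Here we prove that for a sound-hard body the gain is total. For most large wavenumbers, every $C^1$-neighbourhood of a smooth convex profile with final slope $p$ contains a monotone profile of wave resistance at most
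\[
\frac r2\Big(1-\frac{p}{\sqrt{1+p^2}}\Big)+o(1)\,.
\]
For the triangle this is less than half of Newton's value. Letting $p\to\infty$, we find that the least resistance tends to zero for all $r$ and $H$. For a sound-soft body we prove a strict gain that does not vanish with the wavelength.

In the hard case the incident wave is turned into a surface wave, carried along the body, and released forwards. This physical idea is not ours. Kwon \cite{K} used it to design electromagnetic cloaks, by optimizing a tensor surface impedance, and such cloaks have been built \cite{LK}. Coupling to a guided wave by a weak grating is classical in optics \cite{TP}, and hard periodic surfaces are known to guide waves \cite{BS,LM}. What appears to be new is that the shape alone suffices, that its perturbation can be arbitrarily small in $C^1$, and the proof that almost all the power is transferred. We control resonances by averaging over the wavenumber, as Lakshtanov and Vainberg do in \cite{LV}.

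\section{Hard and soft problems}

A profile is a continuous, piecewise $C^1$ function $y:[0,r]\to\mathbb R$. It is \emph{admissible} if
\[
y(0)=0\,,\quad y(r)=H>0\,,\quad \dot y\ge0\,,\quad \dot y(r)>0\,.
\]
This is the restricted class of \cite{ST}, with the last condition added so that the body
\[
K[y]=\{z\in\mathbb R^2:\ |z_1|\le r,\ y(|z_1|)\le z_2\le H\}
\]
has a Lipschitz boundary. The stream has direction $e=(0,1)$. Newton's resistance is $R[y]=\int_0^r(1+\dot y^2)^{-1}dx$. By \cite{ST} its minimum is
\[
R_*=\frac{r^3}{r^2+H^2}\quad(H\ge r)\,,\qquad R_*=r-\frac H2\quad(H\le r)\,,
\]
attained by a triangle and by a trapezium, respectively.

For a wave of wavenumber $k$, the field solves $\Delta u+k^2u=0$ outside the body, with $\partial u/\partial N=0$ on the boundary (\emph{hard problem}) or $u=0$ (\emph{soft problem}). The difference $u-e^{ikz_2}$ is outgoing, that is, it satisfies Sommerfeld's condition, and
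\[
u(z)=e^{ikz_2}+|z|^{-1/2}e^{ik|z|}\big(f_k(z/|z|)+o(1)\big)\,,\quad |z|\to\infty\,.
\]
The function $f_k$ is the far field, and $\|f_k\|^2_{L^2(S^1)}$ is the total cross section. The \emph{wave resistance} is
\begin{equation}\label{eq:Rk}
R_k[y]=\int_{S^1}W_0(\theta)\,|f_k(\theta)|^2\,d\theta\,,\qquad W_0(\theta)=\frac{1-\theta\cdot e}{4}\,.
\end{equation}
Proposition~\ref{prop:pol} shows that this normalization agrees with that of $R$.

We say that a property holds \emph{for most $k$} if the outer measure of the set of $k\in[T,T+1]$ for which it fails tends to zero as $T\to\infty$.

\section{General results for both problems}

Let $\Omega$ be the connected exterior of a bounded Lipschitz body. Test functions $v$ belong to $H^1(\Omega)$ in the hard problem and to $H^1_0(\Omega)$ in the soft one. Put
\[
Q_k(u,v)=\int_\Omega\big(\nabla u\cdot\nabla\bar v-k^2u\bar v\big)\,,\qquad
\|v\|_k^2=\int_\Omega\big(|v|^2+k^{-2}|\nabla v|^2\big)\,,
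\]
and let $\|\cdot\|_k^*$ be the dual norm on antilinear functionals.

Let $A$ be $-\Delta$ with the boundary condition. We use the limiting absorption principle \cite{W}: if $F$ has bounded support and $\lambda>0$, the equation $Q_\lambda(u,\cdot)=F$ has a unique outgoing solution, which is the $H^1_{\rm loc}$ limit of $(A-\lambda^2-i\epsilon)^{-1}F$ as $\epsilon\downarrow0$. (The case of a bounded functional reduces to that of an $L^2$ function by subtracting a cut-off of $(A+1)^{-1}F$.) We denote the far field of this solution by $T_\lambda F$.

\begin{proposition}\label{prop:av}
Let $k\ge1$ and $0<\sigma\le1$. Let $F_\lambda$, $k\le\lambda\le k+\sigma$, be a $C^1$ family of functionals supported in a common bounded set. Then, whatever the body,
\[
\Big(\int_k^{k+\sigma}\|T_\lambda F_\lambda\|^2_{L^2(S^1)}\,d\lambda\Big)^{1/2}
\le\frac3k\Big(\|F_k\|_k^*+\sigma\max_\lambda\|\partial_\lambda F_\lambda\|_k^*\Big)\,.
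\]
\end{proposition}

\begin{proof}
First let $F$ be independent of $\lambda$, and let $\mu$ be its spectral measure for $A$. Green's formula gives $\lambda\|T_\lambda F\|^2=|\operatorname{Im}F(u)|$. By limiting absorption, this equals $\pi\mu'(\lambda^2)$ for almost all $\lambda$. Functions in the spectral subspace of $[k^2,(k+1)^2]$ satisfy $\|v\|_k^2\le5\|v\|_{L^2}^2$, so this interval has $\mu$-measure at most $5(\|F\|_k^*)^2$. Therefore
\[
\int_k^{k+1}\|T_\lambda F\|^2d\lambda\le\frac{\pi}{2k^2}\int_k^{k+1}\mu'(\lambda^2)\,2\lambda\,d\lambda\le\frac9{k^2}(\|F\|_k^*)^2\,.
\]
In general, write $F_\lambda=F_k+\int_k^\lambda\partial_\rho F_\rho\,d\rho$ and use Minkowski's inequality.
\end{proof}

Let $K$ be a convex body and $I\subset\partial K$ an open straight segment with outer normal $N$. Let $\omega$ be a unit vector with $\omega\cdot N\ne0$. A \emph{beam} of direction $\omega$ standing on $I$ is a function
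\[
g(z\cdot\omega^\perp)\,e^{ik\omega\cdot z}\,,\qquad\omega^\perp=(\omega_2,-\omega_1)\,,
\]
on the outer half-plane of $I$, extended by zero. The \emph{section} $g$ is smooth and independent of $k$, and the \emph{amplitude} $B$, the trace of $g(z\cdot\omega^\perp)$ on the line of $I$, has compact support in $I$. The beam is \emph{incoming} if $\omega\cdot N<0$ and \emph{outgoing} otherwise. Its \emph{power} is $\int|g|^2=|\omega\cdot N|\int_I|B|^2$.

We consider finite systems of beams in which all incoming beams have direction $e$, and parallel beams stand on disjoint segments. By convexity, parallel outgoing beams then have sections with disjoint supports. We allow each outgoing beam with $\omega\neq e$ to carry a constant factor of modulus one depending on $k$.

Suppose that $K\subset\{|z|\le\Lambda-1\}$, and put $\mathcal D=\{|z|<4\Lambda\}$. Let $\chi\in C_c^\infty(-\Lambda,\Lambda)$, $0\le\chi\le1$, be equal to $1$ near the projection of $K$ on the $z_1$ axis. Denote by $g_{\rm in}$ the sum of the incoming sections. Denote by $g_\omega$ the sum of the outgoing sections of direction $\omega$, from which, when $\omega=e$, we subtract the shadow $\chi$. For a continuous $W:S^1\to[0,1]$ put
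\[
\|f\|_W^2=\int_{S^1}W|f|^2\,,\qquad E_W^2=\sum_\omega W(\omega)\|g_\omega\|^2_{L^2}\,.
\]

\begin{theorem}\label{th:beams}
Let $0<\sigma\le1$ and $\|\chi-g_{\rm in}\|_{L^2}\le\sigma$. Suppose that for all large $k$ there are a body $K_k$, at distance $O(1/k)$ from $K$, and a function $u_k\in H^1_{\rm loc}$ on its exterior, vanishing on $\partial K_k$ in the soft problem, such that:
\begin{itemize}
\item[(i)] $u_k$ is the sum of the beams for $|z|\ge\Lambda$;
\item[(ii)] the $L^2(\mathcal D)$ norms of $u_k$ and of the beams have sum at most $C_0$;
\item[(iii)] $|Q_k(u_k,v)|\le\sigma k\|v\|_k$ for all test functions supported in $\mathcal D$.
\end{itemize}
Then the far field $f_\lambda$ of $K_k$ at wavenumber $\lambda$ satisfies
\[
\limsup_{k\to\infty}\frac1\sigma\int_k^{k+\sigma}\big(\|f_\lambda\|_W-E_W\big)^2d\lambda\le C\sigma\,,
\]
where $C$ depends only on $\Lambda$ and $C_0$.
\end{theorem}

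\begin{proof}
Let $m$ be smooth, equal to $1$ on $[-\Lambda,\Lambda]$, zero outside $[-\Lambda-1,\Lambda+1]$, and monotone in between. Let $m'_-$ and $m'_+$ be the parts of $m'$ on the negative and positive half-lines. Put
\[
V_\lambda=\big(1-\chi(z_1)m(z_2)\big)e^{i\lambda z_2}\,,\qquad
U=u_k-\sum_{\rm beams}\big(1-m(\omega\cdot z)\big)\,g\,e^{ik\omega\cdot z}\,.
\]
The function $V_\lambda$ vanishes near $K_k$, and $U$ is supported in $|z|\le3\Lambda$. We have
\begin{gather*}
Q_\lambda(V_\lambda,\cdot)=\big(2i\lambda\chi m'+\Delta(\chi m)\big)e^{i\lambda z_2}\,,\\
Q_\lambda(U,\cdot)=Q_k(U,\cdot)-(\lambda^2-k^2)U\,.
\end{gather*}
Since sections are constant along their beams, (iii) gives
\begin{gather*}
Q_k(V_k+U,\cdot)=2ik\,m'_-(z_2)(\chi-g_{\rm in})e^{ikz_2}-S+\mathcal E\,,\\
S=2ik\sum_\omega m'_+(\omega\cdot z)\,g_\omega\,e^{ik\omega\cdot z}\,,\qquad \|\mathcal E\|_k^*\le2\sigma k+O(1)\,.
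\end{gather*}

Let $\Phi_\lambda$ be the outgoing solution of $(-\Delta-\lambda^2)\Phi_\lambda=S$ in the whole plane, that is, the convolution of $S$ with $\frac i4H_0^{(1)}(\lambda|z|)$. If $|z|<\Lambda\le\omega\cdot z'$, the phase $\lambda|z-z'|+k\omega\cdot z'$ has $z'$-derivative at least $k$ in the direction $\omega$. Integration by parts shows that $\Phi_\lambda$ and its derivatives in $z$ and $\lambda$ are $O(k^{-\infty})$ on compact subsets of $\{|z|<\Lambda\}$.

Take a cut-off $\chi_K$ supported in that disc and equal to $1$ near $K$, and put
\[
F_\lambda=Q_\lambda\big(V_\lambda+U+(1-\chi_K)\Phi_\lambda,\cdot\big)\,.
\]
These functionals have a common bounded support. For large $k$ the formulas above give $\|F_k\|_k^*\le C\sigma k$ and $\|\partial_\lambda F_\lambda\|_k^*\le Ck$. The function $V_\lambda+U-e^{i\lambda z_2}$ has bounded support, so $f_\lambda=\Phi^\infty_\lambda-T_\lambda F_\lambda$, where $\Phi_\lambda^\infty$ is the far field of $\Phi_\lambda$. By Proposition~\ref{prop:av},
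\begin{equation}\label{eq:err}
\int_k^{k+\sigma}\|f_\lambda-\Phi_\lambda^\infty\|^2d\lambda\le C\sigma^2\,.
\end{equation}

The term of direction $\omega$ in $\Phi_\lambda^\infty(\theta)$ has squared modulus
\[
\frac{k^2}{2\pi\lambda}\,\big|\widehat{m'_+}(\lambda\theta\cdot\omega-k)\big|^2\,\big|\widehat{g_\omega}(\lambda\theta\cdot\omega^\perp)\big|^2\,,
\]
which concentrates at $\theta=\omega$. Using $\lambda\theta\cdot\omega^\perp$ as variable and Plancherel's theorem, we get $\|\Phi^\infty_\lambda\|_W=|\widehat{m'_+}(\lambda-k)|\,E_W+o(1)$, uniformly in $\lambda$. Since $-m'_+$ is a probability density on an interval of length one, the factor before $E_W$ lies in $[1-\sigma,1]$. Together with \eqref{eq:err}, this proves the theorem.
\end{proof}

\begin{remark}\label{rem:most}
Cover $[T,T+1]$ by at most $2/\sigma$ intervals $[k,k+\sigma]$, and use the body $K_k$ on each. By Chebyshev's inequality, $|\,\|f_\lambda\|_W-E_W|\le\delta$ outside a set of measure at most $2C\sigma/\delta^2+o(1)$. If $\sigma$ can be taken arbitrarily small with $\Lambda$ and $C_0$ fixed, we thus obtain a statement valid for most wavenumbers.
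\end{remark}

\begin{proposition}\label{prop:pol}
Let $y$ be a convex polygonal admissible profile and $\delta>0$. In both problems, $|R_k[y]-R[y]|<\delta$ for most $k$.
\end{proposition}

\begin{proof}
On a lit side take Cartesian coordinates $(s,t)$, with $t>0$ outside, and write $e=(\xi,-\nu)$. For $B$ compactly supported in the side, the function
\[
B(s+\xi t/\nu)\,e^{ik(\xi s-\nu t)}\pm B(s-\xi t/\nu)\,e^{ik(\xi s+\nu t)}
\]
satisfies the hard ($+$) or soft ($-$) condition, and solves the Helmholtz equation up to $O(1)$. Multiply it by the constant that turns its first exponential into $e^{ikz_2}$, and sum over the lit sides. Theorem~\ref{th:beams} applies if $0\le B\le1$ and $B=1$ except very near the vertices. The reflected direction satisfies $1-\omega\cdot e=2/(1+\dot y^2)$, so $E_{W_0}^2\to R[y]$ as $\sigma\to0$.
\end{proof}

From now on $\zeta(Y)$ is a fixed smooth function, equal to $1$ for $Y\le1/2$ and to $0$ for $Y\ge1$. Terms that decay exponentially in $k$ times the distance from $K$ are understood to be cut off at a small fixed distance. The resulting errors are exponentially small.

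\section{Soft problem}

We first look for a shallow grating that has less resistance than a flat mirror. Two evanescent harmonics will be used to favour one diffraction order. (For a related use of evanescent fields on impedance surfaces, see \cite{EE}.)

Let $e=(\xi,-\nu)$ in the frame of the mirror, with $0<\xi<1$ and $\nu>0$. Choose $0<q<1-\xi$ such that no $\xi_n=\xi+nq$, $n\in\mathbb Z$, equals $\pm1$. Put $\nu_n=\sqrt{1-\xi_n^2}$ if $|\xi_n|<1$ (the propagating orders), and $\nu_n=i\mu_n$, $\mu_n=\sqrt{\xi_n^2-1}$, otherwise.

Let $h=\sum h_ne^{inqX}$ be a real trigonometric polynomial of fixed degree and size $O(\varepsilon)$. Flattening the boundary turns the quasi-periodic Dirichlet problem in $Y>h(X)$, at wavenumber one, into a small perturbation of the uniquely solvable flat problem. Its solution depends smoothly on $h$, and for $Y>\max h$ has the form
\[
\Psi=e^{i(\xi X-\nu Y)}+\sum_nA_ne^{i(\xi_nX+\nu_nY)}\,.
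\]
By Green's formula, the efficiencies $\nu_n|A_n|^2/\nu$ of the propagating orders have sum one.

Expand $\Psi=\Psi_0+\Psi_1+\Psi_2+\cdots$ in powers of $h$ (cf.\ \cite{BR}). Then $\Psi_0=-2ie^{i\xi X}\sin\nu Y$, and on $Y=0$ one has $\Psi_1=2i\nu he^{i\xi X}$ and $\Psi_2=-h\,\partial_Y\Psi_1$. Hence
\begin{equation}\label{eq:An}
A_n=2i\nu\Big(h_n-i\sum_l\nu_l\,h_l\,h_{n-l}\Big)+O(\varepsilon^3)\,,\qquad n\ne0\,.
\end{equation}
Fix an integer $j>2/q$, so that the orders with $|n|\ge j$ do not propagate, and take
\[
h=2\varepsilon\cos jqX+2\varepsilon\cos(j+1)qX-2\varepsilon^2(\mu_j+\mu_{-j-1})\cos qX\,.
\]
By \eqref{eq:An}, $A_n=O(\varepsilon^3)$ for all propagating $n\ne0,1$. For $n=-1$ this is due to the last term of $h$. On the other hand,
\[
A_1=2i\nu\varepsilon^2\big[(\mu_{j+1}-\mu_{-j-1})-(\mu_j-\mu_{-j})\big]+O(\varepsilon^3)\,.
\]
The bracket is negative, because $\mu_{\pm l}=\sqrt{(lq\pm\xi)^2-1}$ and $\sqrt{x^2-1}$ is strictly concave for $x>1$.

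Thus order $1$ receives a fraction of exact order $\varepsilon^4$ of the power, and the other non-specular orders receive $O(\varepsilon^6)$. The direction $\omega_n=(\xi_n,\nu_n)$ satisfies $\omega_n\cdot e=\xi\xi_n-\nu\nu_n$, so $\omega_1\cdot e>\omega_0\cdot e$. For small $\varepsilon>0$ we conclude that
\begin{equation}\label{eq:gain}
\sum_{|\xi_n|<1}\frac{\nu_n|A_n|^2}{\nu}\,(1-\omega_n\cdot e)<1-\omega_0\cdot e\,.
\end{equation}

\begin{theorem}\label{th:soft}
Consider the soft problem. Let $y_0$ be a convex polygonal admissible profile and $\delta>0$. There is $c>0$ such that, for most $k$, some admissible $y$ satisfies
\[
\|y-y_0\|_{W^{1,\infty}}<\delta\,,\qquad R_k[y]<R[y_0]-c\,.
\]
In particular, $\inf_yR_k[y]<R_*-c$ for most $k$, for some $c=c(r,H)>0$.
\end{theorem}

\begin{proof}
Modify the proof of Proposition~\ref{prop:pol} on the last side of $y_0$ and on its mirror image. Replace that side by $t=k^{-1}h(ks)$, cut off near its ends, away from the support of $B$. The side has positive slope, so for small fixed $\varepsilon$ the new profile is admissible and $\delta$-close to $y_0$.

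Write $\Psi=\Psi_{\rm d}+(1-\zeta(Y))\Psi_{\rm p}$, where $\Psi_{\rm p}$ is the sum of the incident and propagating plane waves. Then $\Psi_{\rm d}$ decays exponentially in $Y$. Put $X=ks$ and $Y=kt$. Multiply $\Psi_{\rm d}$ by $B(s)$, and multiply each plane wave by the extension of $B$ that is constant along its direction.

The resulting function vanishes on the boundary. For $Y\le1$ all the multipliers equal $B(s)+O(1/k)$. Hence $\Delta+k^2$ applied to the function is $O(ke^{-c_1kt})+O(1)$ with $c_1>0$, which is $O(k^{1/2})$ in $L^2(\mathcal D)$. Theorem~\ref{th:beams} applies. By \eqref{eq:gain}, as $\sigma\to0$ the number $E_{W_0}^2$ tends to a limit less than $R[y_0]$. Remark~\ref{rem:most} completes the proof.
\end{proof}

\section{Hard problem}

We now superpose two ripples. The first guides a surface wave. The second, weaker by a factor $k^{-1/2}$, exchanges power between that wave and the beams.

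Let $K$ be convex. A \emph{track} is a simple $C^\infty$ arc $\gamma:[0,L]\to\partial K$, parametrized by arc length, together with finitely many beams standing on disjoint segments $I_j$ of the arc. Denote by $\tau$, $N$ and $\kappa\ge0$ the tangent, the outer normal and the curvature. The beam on $I_j$ has amplitude $B_j(s)$ and direction $\xi_j\tau+\nu_jN$, and we require $\xi_j\ne0$. The net power received up to the point $s$ is
\[
P(s)=-\sum_j\nu_j\int_0^s|B_j|^2\,.
\]
The track is \emph{balanced} if $P\ge0$ and $P(L)=0$.

Replace the arc by $\gamma+k^{-1}h(s)N$, with $h$ small, and use outside it the coordinates
\[
z=\gamma(s)+nN(s)\,,\qquad n=t+k^{-1}h(s)\zeta(kt)\,,\qquad t>0\,.
\]
Put $X=ks$, $Y=kt$, $h_X=h'/k$ and $Du=(k^{-1}\partial_su,k^{-1}\partial_tu,u)$. Then
\begin{equation}\label{eq:QM}
k^{-2}Q_k(u,v)=\iint M\,Du\cdot\overline{Dv}\,ds\,dt\,,
\end{equation}
where the dot is bilinear and the real symmetric matrix $M$ is given by
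\[
Mp\cdot p=\frac{1+h\zeta'}{1+\kappa n}\Big(p_1-\frac{h_X\zeta\,p_2}{1+h\zeta'}\Big)^2
+(1+\kappa n)\Big(\frac{p_2^2}{1+h\zeta'}-(1+h\zeta')p_3^2\Big)\,.
\]
Let $M_0(X,Y)$ be the value of $M$ for $\kappa=0$ and $h=\varepsilon\sin2\pi X$. For real $q$, let $M_1$ be the value of $\partial_hM+iq\,\partial_{h_X}M$ at the same point. For $Y\ge1$ one has $M_0=\operatorname{diag}(1,1,-1)$ and $M_1=0$.

On the half-cylinder $Z=(\mathbb R/\mathbb Z)\times(0,\infty)$ put
\[
D_\alpha w=\big((\partial_X+i\alpha)w,\ \partial_Yw,\ w\big)\,,\qquad\langle G,G'\rangle=\int_ZG\cdot\overline{G'}\,.
\]
A field $G=(G^1,G^2,G^3)$ is \emph{$\alpha$-null} if $\langle G,D_\alpha v\rangle=0$ for all $v\in H^1(Z)$ of bounded support. Let $\mathcal N_\alpha$ be the space of $w\in H^1(Z)$ for which $M_0D_\alpha w$ is $\alpha$-null. Its elements are the surface waves.

\begin{proposition}\label{prop:cell}
For small $\varepsilon>0$ there is $\beta>1$, tending to $1$ as $\varepsilon\to0$, such that $\mathcal N_\beta$ is spanned by one exponentially decaying function $\varphi\neq0$, and
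\begin{equation}\label{eq:J}
J:=\operatorname{Im}\int_Z(M_0D_\beta\varphi)^1\,\bar\varphi\ \ge\ \tfrac12\|\varphi\|^2_{L^2(Z)}\,.
\end{equation}
Fix $\xi,\nu\ne0$ with $\xi^2+\nu^2=1$, and put $q=\xi-\beta$. For small $\varepsilon$ one has $\mathcal N_{\beta\pm2q}=\{0\}$, and there are functions $w_\pm$ and a constant $c\neq0$ such that:
\begin{itemize}
\item[(i)] $M_0D_\xi w_++M_1D_\beta\varphi$ is $\xi$-null, and $M_0D_{\beta-q}w_-+\overline{M_1}D_\beta\varphi$ is $(\beta-q)$-null;
\item[(ii)] $w_+-ce^{i\nu Y}$ and $w_-$ decay exponentially, together with their gradients;
\item[(iii)] $\operatorname{Im}\langle\overline{M_1}D_\xi w_++M_1D_{\beta-q}w_-,\,D_\beta\varphi\rangle=-\nu|c|^2$.
\end{itemize}
\end{proposition}

\begin{proof}
For $|\alpha|\le5$ put $\mu_l=\sqrt{(\alpha+2\pi l)^2-1}$. These numbers are positive for $l\ne0$. For $|\alpha|<1$, $\mu_0$ is one of the two imaginary roots, and for $\alpha=\xi$ we choose $\mu_0=-i\nu$. On $H^1(Z_1)$, where $Z_1=Z\cap\{Y<1\}$, consider the form
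\[
\mathfrak a_\alpha(w,v)=\int_{Z_1}M_0D_\alpha w\cdot\overline{D_\alpha v}+\sum_l\mu_l\,w_l\,\overline{v_l}\,,
\]
where $w_l$, $v_l$ are the Fourier coefficients on $Y=1$. Solving an equation for $\mathfrak a_\alpha$ is the same as solving it on $Z$ with $w=\sum w_le^{2\pi ilX-\mu_l(Y-1)}$ for $Y>1$.

The form is coercive up to a compact term, and is norm continuous in $(\varepsilon,\alpha)$. For $\varepsilon=0$, separation of variables shows that it is invertible unless $\alpha=\pm1$, when its kernel consists of the constants.

For $1\le\alpha\le2$ the form is Hermitian, and its eigenvalues relative to $L^2(Z_1)$ are continuous in $(\varepsilon,\alpha)$. For $\varepsilon=0$ the lowest one is positive if $\alpha>1$, and is zero and simple if $\alpha=1$. For $\varepsilon>0$, integration by parts gives
\[
\mathfrak a_1(1,v)=2\pi i\varepsilon\int_0^1\cos(2\pi X)\,\overline{v(X,0)}\,dX\,.
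\]
This vanishes for $v=1$ but not for all $v$, so the lowest eigenvalue of $\mathfrak a_1$ is negative. It therefore vanishes at some $\alpha=\beta>1$, with $\beta\to1$. It remains simple, and its eigenfunction can be normalized so that $\varphi\to1$ in $H^1(Z_1)$.

The mode $l=0$ in $Y>1$ contributes $|\varphi_0|^2/(2\mu_0)\to\infty$ to $\|\varphi\|^2$, and $\beta$ times that to $J$. All other contributions are bounded. This proves \eqref{eq:J}.

The numbers $\beta+q$, $\beta-q$, $\beta+2q$, $\beta-2q$ tend to $\xi$, $2-\xi$, $2\xi-1$, $3-2\xi$. These limits lie in $(-5,5)$ and differ from $\pm1$, so the four forms are invertible for small $\varepsilon$. An element of $\mathcal N_\alpha$ has only decaying modes in $Y>1$, so it lies in the kernel of $\mathfrak a_\alpha$. Hence $\mathcal N_{\beta\pm2q}=\{0\}$. Define $w_\pm$ by
\begin{gather*}
\mathfrak a_\xi(w_+,v)=-\langle M_1D_\beta\varphi,D_\xi v\rangle\,,\\
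\mathfrak a_{\beta-q}(w_-,v)=-\langle\overline{M_1}D_\beta\varphi,D_{\beta-q}v\rangle\,.
\end{gather*}
Since $\beta-q>1$, (i) and (ii) hold with $c=e^{-i\nu}(w_+)_0$. As $M_1$ is symmetric, the scalar product in (iii) equals $-\overline{\mathfrak a_\xi(w_+,w_+)}-\overline{\mathfrak a_{\beta-q}(w_-,w_-)}$, whose imaginary part is $-\nu|c|^2$.

It remains to see that $c\ne0$. By continuity it is enough to take $\varepsilon=0$, $\beta=1$ and $\varphi=1$. Then $M_1D_1\varphi=(i\zeta',q\zeta,-\zeta')$. Testing with $v=\cos\nu Y$ we find
\[
-i\nu c=\mathfrak a_\xi(w_+,v)=-q\int_0^1(\zeta\cos\nu Y)'\,dY=\xi-1\ne0\,.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:track}
Take a balanced track, a sufficiently small $\varepsilon>0$, and any $\eta>0$. For all large $k$ there are $h\in C_c^\infty(0,L)$, with $|h|+|h_X|\le8\varepsilon$, and a function $u_k\in H^1_{\rm loc}$ outside the rippled body, such that
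\[
|Q_k(u_k,v)|\le\eta k\|v\|_k\quad\text{for all $v$ supported in $\mathcal D$}\,.
\]
The difference between $u_k$ and the sum of the beams vanishes for $|z|\ge\Lambda$, and its squared $L^2$ norm is at most $CL(1+\max P)$, with an absolute constant $C$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:cell} to each pair $(\xi_j,\nu_j)$. Note that $\beta$, $\varphi$ and $J$ do not depend on $j$. We omit the index $j$, and terms that depend on it are understood to be summed. On $I_j$, the exponential $e^{ik\omega\cdot z}$ is $e^{ik\xi s}$ times a constant of modulus one. We absorb this constant into $B$; all estimates are uniform with respect to it.

\emph{Step 1: the ansatz.} The function $a\in C_c^\infty(0,L)$ will be chosen in Step 3, with no zeros on the supports of the $B$'s. Put
\[
b=\frac{B}{ca}\,,\qquad h=\varepsilon\sin2\pi X+k^{-1/2}\big(be^{iqX}+\bar be^{-iqX}\big)\,,
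\]
and cut $h$ off outside a neighbourhood of the support of $a$. On that support, Taylor's formula gives
\begin{multline}\label{eq:M}
M=M_0+k^{-1/2}\,2\operatorname{Re}\big(be^{iqX}M_1\big)\\
+k^{-1}\Big(|b|^2M_2+2\operatorname{Re}\big(b^2e^{2iqX}M_3\big)+\kappa M_4\Big)+O\big(k^{-3/2}(1+Y)^2\big)\,.
\end{multline}
The $M_i$ are symmetric matrices on $Z$, independent of $a$ and $k$. The matrices $M_2$ and $M_4$ are real, $M_4=O(1+Y)$, and $M_2=M_3=0$ for $Y\ge1$. Where $\kappa=0$, the remainder also vanishes for $Y\ge1$. Take
\begin{equation}\label{eq:u}
u=k^{1/2}a\,e^{i\beta X}\varphi+\tilde B\,e^{i\xi X}w_++a\bar b\,e^{i(\beta-q)X}w_-\,,
\end{equation}
where $\tilde B=c^{-1}B(s-\xi t/\nu)$. In the middle term, the coordinates are those of the straight segment $I_j$, extended to its outer half-plane. Thus this term is the beam, up to an exponentially decaying part. Note that $\tilde B=ab+O(1/k)$ for $Y\le1$.

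\emph{Step 2: the residual.} We use two rules. Let $g(s,t)$ be smooth and, for each $t$, supported in an interval of fixed length. By periodicity,
\begin{equation}\label{eq:r1}
\|g\,G(ks,kt)\|_{L^2(ds\,dt)}\le Ck^{-1/2}\sup|g|\;\|G\|_{L^2(Z)}\,.
\end{equation}
If $G$ is $\alpha$-null, testing it with the periodization of $e^{-i\alpha X}\bar gv$ gives
\begin{equation}\label{eq:r2}
\iint g\,e^{i\alpha X}G\cdot\overline{Dv}\,ds\,dt=-k^{-1}\iint e^{i\alpha X}(g_sG^1+g_tG^2)\,\bar v\,ds\,dt\,.
\end{equation}
Call a field \emph{negligible} if its integral against $\overline{Dv}$ is $O(k^{-3/2})\|v\|_k$. By \eqref{eq:r1}, this is the case for $k^{-1}ge^{i\alpha X}G$ whenever $G\in L^2(Z)$. We now sort $M\,Du$ by powers of $k$.

The term of order $k^{1/2}$ is $k^{1/2}ae^{i\beta X}M_0D_\beta\varphi$. By \eqref{eq:r2} it can be replaced by $-k^{-1/2}a'e^{i\beta X}\big(0,0,(M_0D_\beta\varphi)^1\big)$.

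The term of order one with the factor $e^{i(\beta-q)X}$ is negligible, by Proposition~\ref{prop:cell}(i) and \eqref{eq:r2}.

Put $G_0=M_0D_\xi w_++M_1D_\beta\varphi$ and $\nabla\tilde B=(\tilde B_s,\tilde B_t,0)$. The other term of order one, together with the term in which $\tilde B$ is differentiated, is, up to a negligible field,
\[
e^{i\xi X}\big(\tilde B\,G_0+k^{-1}w_+M_0\nabla\tilde B\big)\,.
\]
Apply \eqref{eq:r2} to $G_0$. After that, we may replace $w_+$ by $ce^{i\nu Y}$, $M_0$ by its value for $Y\ge1$, and $G_0$ by $ce^{i\nu Y}(i\xi,i\nu,-1)$, with a negligible error. Since $\xi\tilde B_s+\nu\tilde B_t=0$, there remains
\[
ck^{-2}\iint e^{ik(\xi s+\nu t)}\big(\tilde B_s\bar v_s+\tilde B_t\bar v_t\big)\,ds\,dt\,.
\]
On integrating by parts, the derivatives of the exponential cancel for the same reason. The interior term is $O(k^{-2})\|v\|_k$. The boundary term is $O(k^{-3/2})\|v\|_k$, because $\|v\|^2_{L^2(t=0)}\le2\|v\|\,\|v_t\|\le Ck\|v\|_k^2$. So this field is negligible too.

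Up to a negligible field, $M\,Du$ is therefore
\begin{multline}\label{eq:res}
k^{-1/2}\Big[e^{i\beta X}\big(a'G_1+\kappa aG_2+a|b|^2G_3\big)\\
+ab^2e^{i(\beta+2q)X}G_4+a\bar b^2e^{i(\beta-2q)X}G_5\Big]\,,
\end{multline}
with the following fields in $L^2(Z)$:
\begin{gather*}
G_1=M_0(\varphi,0,0)-\big(0,0,(M_0D_\beta\varphi)^1\big)\,,\qquad G_2=M_4D_\beta\varphi\,,\\
G_3=M_2D_\beta\varphi+\overline{M_1}D_\xi w_++M_1D_{\beta-q}w_-\,,\\
G_4=M_3D_\beta\varphi+M_1D_\xi w_+\,,\qquad G_5=\overline{M_3}D_\beta\varphi+\overline{M_1}D_{\beta-q}w_-\,.
\end{gather*}
By \eqref{eq:QM} and \eqref{eq:r1}, the field \eqref{eq:res} contributes $O(k)\|v\|_k$ to $Q_k(u,v)$. We have to make the constant small.

\emph{Step 3: the choice of $a$.} Put $\Gamma_i=\langle G_i,D_\beta\varphi\rangle$ for $i\le3$. By the definition of $J$, the reality of $M_2$ and $M_4$, and Proposition~\ref{prop:cell}(iii),
\[
\Gamma_1=-2iJ\,,\qquad\Gamma_2\in\mathbb R\,,\qquad\operatorname{Im}\Gamma_3=-\nu|c|^2\,.
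\]
For $0<\eta_1<1$ define
\[
a_0=\Big(\frac{P+\eta_1^2}{J}\Big)^{1/2}e^{i\psi}\,,\qquad
2J\psi'=-\kappa\Gamma_2-\frac{J|B|^2\operatorname{Re}\Gamma_3}{|c|^2(P+\eta_1^2)}\,.
\]
Let $a=\chi_1a_0$, where $\chi_1\in C_c^\infty(0,L)$ is a fixed cut-off, with values in $[0,1]$, equal to $1$ on an interval containing the supports of all the $B$'s. Then $|b|^2=J|B|^2/(|c|^2(P+\eta_1^2))$. We claim that
\[
\Gamma_1a_0'+\big(\kappa\Gamma_2+|b|^2\Gamma_3\big)a_0=0\,.
\]
Indeed, after division by $a_0$, the real part is the definition of $\psi$ and the imaginary part is the identity $P'=-\nu|B|^2$.

Since the track is balanced, $P=0$ wherever $\chi_1'\ne0$. Hence
\begin{equation}\label{eq:left}
\big|\Gamma_1a'+\kappa a\Gamma_2+a|b|^2\Gamma_3\big|=2J|\chi_1'a_0|\le2J^{1/2}\eta_1\sup|\chi_1'|\,.
\end{equation}
In \eqref{eq:res}, replace $G_i$ by $G_i-\Gamma_iD_\beta\varphi/\|D_\beta\varphi\|^2$ for $i\le3$. By \eqref{eq:r1} and \eqref{eq:left}, the part so removed contributes at most $C_1\eta_1k\|v\|_k$ to $Q_k(u,v)$, with $C_1$ independent of $\eta_1$. Fix $\eta_1$ so that $C_1\eta_1<\eta/3$.

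\emph{Step 4: correctors.} What remains is a finite sum of terms $k^{-1/2}g(s)e^{i\alpha X}G$ with $G$ orthogonal to $D_\alpha\mathcal N_\alpha$. It is enough to solve the corresponding equations approximately, a device familiar from the adiabatic theorem without a gap \cite{AE}.

Give $H^1(Z)$ the scalar product $\langle D_\alpha\cdot,D_\alpha\cdot\rangle$. The form $\langle M_0D_\alpha\cdot,D_\alpha\cdot\rangle$ defines a bounded self-adjoint operator $\mathcal T$ with kernel $\mathcal N_\alpha$. The functional $\langle G,D_\alpha\cdot\rangle$ is represented by an element $w_G$ of $\mathcal N_\alpha^\perp$, which is the closure of the range of $\mathcal T$. So there is a smooth $w$ of bounded support for which $G'=D_\alpha(\mathcal Tw+w_G)$ is as small as we please in $L^2(Z)$. The field $G+M_0D_\alpha w-G'$ is $\alpha$-null.

Add $k^{-1/2}g\,e^{i\alpha X}w$ to $u$. By \eqref{eq:M} and \eqref{eq:r2}, this replaces $G$ by $G'$, up to a negligible field. Do so for every term, with the $G'$ so small that their total contribution is at most $\frac\eta3k\|v\|_k$, and call the result $u_k$. The negligible fields contribute $O(k^{1/2})\|v\|_k$, so the required bound holds for large $k$.

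Finally, the first term of \eqref{eq:u} has squared $L^2$ norm at most $CL\max|a|^2\|\varphi\|^2$, which by \eqref{eq:J} is at most $2CL(1+\max P)$. The sum of the other terms differs from the sum of the beams by $o(1)$ in $L^2$.
\end{proof}

We can now answer the question of the Introduction.

\begin{theorem}\label{th:local}
Consider the hard problem. Let $y_0\in C^1[0,r]$ be a convex admissible profile, $p=\dot y_0(r)$, and $\delta>0$. For most $k$ there is an admissible $y\in C^\infty[0,r]$ with
\[
\|y-y_0\|_{C^1}<\delta\,,\qquad R_k[y]<\frac r2\Big(1-\frac p{\sqrt{1+p^2}}\Big)+\delta\,.
\]
\end{theorem}

\begin{proof}
Approximate $y_0$ in $W^{1,\infty}$ by a convex polygonal admissible profile with positive slopes. For this, inscribe a polygon with short sides in $(1-\rho)y_0+\rho Hx/r$, with $\rho>0$ small. Choose a direction $\omega$ that leaves the last side at a small angle to its upward tangent. Then $\omega\cdot e$ is as close as we please to $p/\sqrt{1+p^2}$.

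Given $\sigma$, round off the interior vertices on very short intervals. The graph becomes a smooth convex arc from $(0,0)$ to $(r,H)$. Separate a very short final piece from its last side. On all the other straight pieces put incoming beams with $0\le B_j\le1$, equal to $1$ except very near the ends. On the final piece put an outgoing beam of direction $\omega$, whose power is the sum of the incoming powers, and hence at most $r$.

This is a balanced track with all $\xi_j>0$. Together with its mirror image, it satisfies $\|\chi-g_{\rm in}\|\le\sigma$ for a suitable $\chi$, provided the short pieces are short enough. Apply Theorem~\ref{th:track} with $\eta=\sigma/2$, ripple both halves symmetrically, and add to $u_k$ its mirror image.

The slopes of the arc lie in a compact subset of $(0,\infty)$. So for small $\varepsilon$ and large $k$, the rippled arc is the graph of a smooth increasing profile with the same ends, $\delta$-close to $y_0$ in $C^1$. Theorem~\ref{th:beams} applies, with $\Lambda$ and $C_0$ independent of $\sigma$. Since $W_0(e)=0$, the shadow does not contribute, and $E_{W_0}^2\le\frac r2(1-\omega\cdot e)$. Remark~\ref{rem:most} completes the proof.
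\end{proof}

For the triangle put $\xi=H/\sqrt{r^2+H^2}$. Its Newtonian resistance is $r(1-\xi^2)$, and by Proposition~\ref{prop:pol} its wave resistance is close to that value for most $k$. Theorem~\ref{th:local} gives $r(1-\xi)/2$, which is smaller by the factor $2(1+\xi)$. When $H=r$, for instance, the resistance drops from $0.5\,r$ to less than $0.147\,r$.

Applying Theorem~\ref{th:local} to $y_0=H(x/r)^n$, for which $p=nH/r$, and taking $n$ large, we obtain our main result.

\begin{theorem}\label{th:main}
In the hard problem, for all $r,H,\delta>0$, the infimum of $R_k[y]$ over the admissible profiles is less than $\delta$ for most $k$.
\end{theorem}

\begin{remark}
The exceptional wavenumbers disappear if the size of the body may vary by a relative amount $1/k$. Indeed, for every large $k$ the interval $[k,k+1]$ contains a good wavenumber $\lambda$. The corresponding body, dilated by the factor $\lambda/k$, has resistance less than $(\lambda/k)\delta$ at the wavenumber $k$.
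\end{remark}

The bodies of Theorem~\ref{th:main} still cast a shadow. If the rear of the body may be rippled too, the shadow can be filled in. The next result should be compared with the case of a fixed smooth strictly convex body, whose total cross section tends to twice the size of its shadow (see \cite{MT}).

\begin{theorem}
Let $K_0$ be a planar convex body with $C^1$ boundary, and $\delta>0$. For most $k$ there is a smooth sound-hard body, with boundary $\delta$-close to $\partial K_0$ in $C^1$, whose total cross section for the wave $e^{ikz_2}$ is less than $\delta$.
\end{theorem}

\begin{proof}
Approximate $\partial K_0$, in position and tangent direction, by a convex polygon with no horizontal or vertical side. Given $\sigma$, choose a smooth $g$, $0\le g\le1$, supported in the projection of the polygon and away from the projections of its vertices, and choose $\chi$, so that $\|\chi-g\|\le\sigma$. Round off the vertices outside the strips over the support of $g$.

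Take an arc that starts at the leftmost point, runs along the lit part, continues along the dark part, and stops just short of its starting point. On every side put the beam $g(z_1)e^{ikz_2}$, restricted to the strip of that side. The incoming beams precede the outgoing ones and have the same total power, so the track is balanced. Here $g_{\rm in}=g$ and $g_e=g-\chi$. For $W=1$ we get $E_W\le\sigma$. The result follows from Theorems~\ref{th:track} and~\ref{th:beams} and Remark~\ref{rem:most}.
\end{proof}

\section{Conclusion}

In the two-dimensional Newton problem, minimization and the short-wave limit do not commute. For most large wavenumbers, the optimal triangle or trapezium has wave resistance close to $R_*$. With either boundary condition, however, nearby monotone profiles do better by a fixed amount, and for a hard body the least resistance is arbitrarily small.

Our profiles depend on the wavenumber, and we have shown each of them to work only in a narrow band. We have not determined the limit of the least resistance in the soft problem, for which Theorem~\ref{th:soft} is only an upper bound. Nor do we know whether exceptional wavenumbers really occur when $r$ and $H$ are kept exactly fixed.

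\begin{thebibliography}{99}

\bibitem{AkP} A. Akopyan, A. Plakhov. Minimal resistance of curves under the single impact assumption, arXiv:1410.3736.

\bibitem{ACL} A. I. Aleksenko, J. P. Cruz, E. L. Lakshtanov. High frequency limit of the transport cross section and boundedness of the total cross section in scattering by an obstacle with impedance boundary conditions, arXiv:0712.1468.

\bibitem{ADL} A. I. Aleksenko, W. De Roeck, E. L. Lakshtanov. Resistance of the sphere to a flow of quantum particles, J. Phys. A, Vol.~39, 2006.

\bibitem{AP} A. Aleksenko, A. Plakhov. Bodies of zero resistance and bodies invisible in one direction, Nonlinearity, Vol.~22, pp.~1247--1258, 2009.

\bibitem{AE} J. E. Avron, A. Elgart. Adiabatic theorem without a gap condition, Comm. Math. Phys., Vol.~203, pp.~445--463, 1999.

\bibitem{BS} A.-S. Bonnet-Bendhia, F. Starling. Guided waves by electromagnetic gratings and non-uniqueness examples for the diffraction problem, Math. Methods Appl. Sci., Vol.~17, pp.~305--338, 1994.

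\bibitem{BR} O. P. Bruno, F. Reitich. Solution of a boundary value problem for the Helmholtz equation via variation of the boundary into the complex domain, Proc. Roy. Soc. Edinburgh Sect. A, Vol.~122, pp.~317--340, 1992.

\bibitem{BK} G. Buttazzo, B. Kawohl. On Newton's problem of minimal resistance, Math. Intelligencer, Vol.~15, No.~4, pp.~7--12, 1993.

\bibitem{CL} M. Comte, T. Lachand-Robert. Newton's problem of the body of minimal resistance under a single-impact assumption, Calc. Var. Partial Differential Equations, Vol.~12, pp.~173--211, 2001.

\bibitem{EE} A. Epstein, G. V. Eleftheriades. Synthesis of passive lossless metasurfaces using auxiliary fields for reflectionless beam splitting and perfect reflection, Phys. Rev. Lett., Vol.~117, 256103, 2016.

\bibitem{K} D.-H. Kwon. Lossless tensor surface electromagnetic cloaking for large objects in free space, Phys. Rev. B, Vol.~98, 125137, 2018.

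\bibitem{L} E. Lakshtanov. Spectral properties of the Dirichlet-to-Neumann operator for exterior Helmholtz problem and its applications to scattering theory, arXiv:0810.3268.

\bibitem{LSV} E. Lakshtanov, B. Sleeman, B. Vainberg. High frequency scattering by a classically invisible body, SIAM J. Appl. Math., Vol.~72, 2012.

\bibitem{LV} E. Lakshtanov, B. Vainberg. A priori estimates for high frequency scattering by obstacles of arbitrary shape, arXiv:1011.5261.

\bibitem{LK} H. Lee, D.-H. Kwon. Microwave metasurface cloaking for freestanding objects, Phys. Rev. Applied, Vol.~17, 054012, 2022.

\bibitem{LM} C. M. Linton, M. McIver. The existence of Rayleigh--Bloch surface waves, J. Fluid Mech., Vol.~470, pp.~85--90, 2002.

\bibitem{MT} A. Majda, M. E. Taylor. The asymptotic behavior of the diffraction peak in classical scattering, Comm. Pure Appl. Math., Vol.~30, pp.~639--669, 1977.

\bibitem{PT} A. Yu. Plakhov, D. F. M. Torres. Newton's aerodynamic problem in media of chaotically moving particles, Sbornik: Mathematics, Vol.~196, pp.~885--933, 2005.

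\bibitem{ST} C. J. Silva, D. F. M. Torres. Two-dimensional Newton's problem of minimal resistance, Control Cybernet., Vol.~35, 2006; arXiv:math/0607197.

\bibitem{TP} T. Tamir, S. T. Peng. Analysis and design of grating couplers, Appl. Phys., Vol.~14, pp.~235--254, 1977.

\bibitem{W} C. H. Wilcox. Scattering theory for the d'Alembert equation in exterior domains, Lecture Notes in Mathematics, Vol.~442, Springer, Berlin, 1975.

\end{thebibliography}
\end{document}
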